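# Closer Beats Louder: A Tower Law and Sharp Tipping Points for Strongly Coupled Langevin Dynamics on Expanding Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the networked bistable Langevin model of AI-induced delusional spiraling due to Ghosh, Bhattacharya and Chakrabarti, in which "teacher" nodes move toward the truth at velocity $v$. We make no mean-field approximation. The networks are large-set expanders with a bounded degree moment of order above one, and the noise has any fixed strength. At fixed strong conformity $J$, the time to rescue a majority obeys a tower law. Unless noise acts first, on a time scale exponential in the population, this time is $1/v$ times a tower of exponentials, up to one time unit. The height of the tower is the median distance to a teacher, up to an additive constant. We then determine the sharp tipping criterion as $J\to\infty$. It is the mean-field saddle-node condition with a new coupling, obtained from a Poisson–Boltzmann equation on the network. Finally, we solve the intervention budget problem on regular spectral expanders, for large $J$ and slow driving. Concentrating the budget is optimal down to an explicit teacher fraction of order $1/(J\log J)$, below which the rescue time becomes far larger than the optimum.

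## 1 Introduction

A sycophantic chatbot can reinforce a false belief until that belief becomes a stable state [2, 3]. Ghosh, Bhattacharya and Chakrabarti [1] placed such users on a social network and asked whether a few aware nodes can rescue the rest. A mean-field closure gave them a formula for the tipping time, which they argued is exact for large networks. They also studied a budget $B=\omega v$, where $\omega$ is the teachers' share of edge ends. For initially mistaken teachers, they concluded that it is best to send $\omega\to0$ and $v\to\infty$.

The closest earlier work also relies on closures. Gao *et al.* [4] introduced a degree-weighted reduction, whose errors were examined by Kundu *et al.* [5]. Sanhedrai *et al.* [6] and Sanhedrai and Havlin [7] treated forced nodes by mean-field and shell approximations. The latter noted that one strongly forced spin has only a local effect, and they identified low degrees and very broad degree distributions as open difficulties. Ishii and Kori [8] derived reduced equations for noise-driven escape. In other settings, bistable fronts are known to stall or reverse on trees [9, 10], and expansion is known to slow adoption in coordination games [11]. Sharp small-noise escape times are known for strongly coupled rings [12]. To our knowledge, no earlier theorem gives the tipping time of the driven, noisy system on a large sparse network.

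**Contributions:** We answer three questions for the microscopic equations, on networks satisfying the moment and expansion conditions (A1) and (A2) below.

1. *Can speed compensate for having few teachers?* At fixed large $J$, and before noise-driven escape, each step of distance to the teachers costs one more exponential, up to a bounded number of steps (Theorem 1). Under a fixed budget, the limit $\omega\to0$ therefore makes the rescue time diverge, even when the teachers occupy the hubs of a scale-free network.

2. *Is there a universal tipping criterion?* There is one as $J\to\infty$. The network and the teachers enter through a single function, which is independent of the users' drift and noise (Theorem 2).

3. *How should the budget be spent?* On regular spectral expanders, with large $J$, slow driving and initially mistaken teachers, we find the optimal time and the threshold teacher fraction, both with exact constants (Theorem 3).

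The main tool is a comparison principle in which a barrier need only be a supersolution *on average*. Defining an effective coupling from the far field of a Poisson–Boltzmann solution is an idea borrowed from charge renormalization in colloids [13]. In the continuum, the Keller–Osserman bound makes such a far field saturate. That bound fails on graphs (compare [14]), and the tower law describes the slow growth that remains.

## 2 Methodology

### 2.1 The Microscopic Equations and the Networks

Take a connected network with $N\ge2$ nodes and degrees $k_i$, allowing multiple edges. Write $\langle w\rangle$ for the average of $w$ over all nodes, and set
$$\Delta w_i=\sum_{j\sim i}(w_j-w_i),\qquad \mathcal E(w)=-\langle w\Delta w\rangle=\frac1N\sum_{\text{edges }ij}(w_i-w_j)^2 .$$
For a set of nodes $Z$, let $\|Z\|=|Z|/N$ be its density and $Z^{[n]}$ the set of nodes within distance $n$ of it. Along a sequence of networks, $w\to x$ *in density* means that $\|\{|w-x|>\xi\}\|\to0$ for every $\xi>0$.

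The intrinsic drift of [1] can be written as
$$h(H)=aH-k_s\mu-(r_2-r_1)-r_2e^{H}+r_1e^{-H},\qquad r_1,r_2>0 .$$
We assume bistability, meaning that $h$ has three simple zeros. The largest, $H_+$, is the delusional state. In the variable $u=H_+-H$ the drift is
$$g(u)=au-\alpha(e^u-1)+\beta(e^{-u}-1),\qquad \alpha=r_1e^{-H_+},\quad\beta=r_2e^{H_+}.$$
Let $\theta>0$ be its unstable zero. Then $g>0$ on $(-\infty,0)$ and $g<0$ on $(0,\theta)$. Define $\Gamma$ and $m_0$ by
$$\Gamma=-\min_{[0,\theta]}g=-g(m_0).$$

Let $S\neq\emptyset$ be the set of teachers, and let $0\le U_0\le\theta$, $v>0$ and $\sigma\ge0$. With independent Brownian motions $W_i$, the model is
$$du_i=[g(u_i)+J\Delta u_i]\,dt+\sigma\,dW_i,\quad u_i(0)=0\quad(i\notin S),\qquad u_i=U(t):=U_0+vt\quad(i\in S).\tag{1}$$
Since $g'\le a$, there is a unique global solution.

The **rescue time** $T$ is the first time at which more than half of the nodes have $u_i\ge\theta$. We use a majority because a few extreme values near the teachers can dominate the mean. In the mean-field picture the two notions agree.

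Integrating $g'$ and minimizing over $x$ gives, for all $x\in\mathbb R$ and $y\ge0$,
$$g(x+y)-g(x)\le-G(y)\le M_0y-y^2,\qquad G(y):=4\sqrt{r_1r_2}\,\sinh(y/2)-ay,\tag{2}$$
where $M_0>0$ depends only on $g$.

We fix $p>1$, $K\geq1$ and a positive function $\iota$, and assume throughout:

- **(A1)** $\langle k^p\rangle\le K$.
- **(A2)** For every $\varepsilon>0$, at least $\iota(\varepsilon)N$ edges leave each set $Z$ with $\varepsilon\le\|Z\|\le1-\varepsilon$.

Condition (A1) allows power-law degrees with any exponent above 2. Condition (A2), large-set expansion, holds with high probability for random regular graphs of degree at least 3 [15]. It also holds with high probability for Barabási–Albert graphs with at least two edges per new node [16] and for the Erdős–Rényi giant component [17].

Constants may always depend on $g,\sigma,p,K,\iota$. In Lemmas 1–3 and Theorems 1–2 they do not depend on $N$, $S$ or $v$. We will use three geometric facts.

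**(G1)** Put $q=1-1/p$ and $K_1=(2K)^p$. Then
$$\frac1N\sum_{i\in Z}k_i\le K\|Z\|^q,\qquad \|Z^{[n]}\|\le K_1\|Z\|^{q^n}.$$
The first bound is Hölder's inequality. It gives $\|Z^{[1]}\|\le2K\|Z\|^q$, which we iterate.

**(G2)** For each $\varepsilon$ there is $n_\varepsilon$ such that $\|Z\|\ge\varepsilon$ implies $\|Z^{[n_\varepsilon]}\|>1-\varepsilon$. Indeed, by (A2) and (G1), each step adds density at least $(\iota(\varepsilon)/K)^{1/q}$ until this happens.

**(G3)** If $\{w\le x\}$ and $\{w\ge x+\xi\}$ both have density at least $\varepsilon$, then $\mathcal E(w)\ge\xi^2\iota(\varepsilon)^2/K$. To see this, integrate (A2) over the intermediate level sets to get $\sum_{\text{edges}}|w_i-w_j|\ge\xi\iota(\varepsilon)N$, and apply Cauchy–Schwarz.

### 2.2 Comparison on Average

The *residual* of a deterministic $C^1$ profile $w(t)$ is
$$\operatorname{Res}(w)=g(w)+J\Delta w-\dot w .$$
Classical comparison requires the residual to have one sign at every regular node. At strong conformity an average suffices, even in the presence of noise.

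**Lemma 1.** *Let $M,\gamma>0$ and $0<\eta\le\gamma/(4M_0)$. There are $J_0,C,c>0$ such that the following holds for all $J\ge J_0$. Fix a sign and put $z=\pm(u-w)$. Suppose that at each time in $[t_0,t_1]$ we have $z\le0$ on $S$, and that some function $f$ on the nodes satisfies*
$$f\ge-M,\qquad\langle f\rangle\le-\gamma,\qquad \pm\operatorname{Res}(w)\le f\ \text{ off }S.$$
*Then, from any state at time $t_0$ with $\langle z_+\rangle\le\eta/4$,*
$$\mathbb P\Big(\sup_{[t_0,t_1]}\langle z_+\rangle>\eta\Big)\le C(1+t_1-t_0)e^{-cN}.$$

*Proof.* For $\delta>0$ let $\psi(x)=x_+-\delta\arctan(x_+/\delta)$. This function is convex and $C^2$, and
$$x_+-2\delta\le\psi\le x_+,\qquad\psi'=\frac{x_+^2}{\delta^2+x_+^2},\qquad\psi''\le\frac{1-\psi'}{\delta},\qquad x^2\psi'\ge x_+^2-\delta^2.$$
Put $\Lambda=M+\sigma^2/(2\delta)$ and $\xi=64\delta^2/\eta^2$. Choose $\delta\le\eta/4$ so small that $\delta^2\le\gamma/4$ and $3\xi\Lambda\le\gamma/4$.

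Let $\Psi=\langle\psi(z)\rangle$ and $\pi_i=\psi'(z_i)$, so that $\pi=0$ on $S$. Summation by parts gives $\langle\pi\Delta z\rangle\le-\delta\mathcal E(\pi)$. The assumptions on $f$ give $\langle\pi f\rangle\le-\gamma+M\langle1-\pi\rangle$.

While $\Psi\le\eta/2$ we have $\langle z_+\rangle\le\eta$. By Itô's formula and (2), the drift $\mathcal D$ of $\Psi$ then satisfies
$$\mathcal D\le-\frac\gamma2+\Lambda\langle1-\pi\rangle-\langle z_+^2\rangle-J\delta\,\mathcal E(\pi).\tag{3}$$

We claim that $\mathcal D\le-\gamma/4$ when $\eta/4\le\Psi\le\eta/2$. This is clear from (3) unless $\langle z_+^2\rangle\le\Lambda$ and $\mathcal E(\pi)\le\Lambda/(J\delta)$. In that case, $\langle z_+\rangle\ge\eta/4$ and Cauchy–Schwarz give
$$\|\{z\ge\eta/8\}\|\ge\eta^2/(64\Lambda).$$
On this set $1-\pi\le\xi$. For large $J$, (G3) therefore forces $\|\{1-\pi\ge2\xi\}\|\le\xi$. Hence $\langle1-\pi\rangle\le3\xi$, and the claim follows.

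The quadratic variation of $\Psi$ grows at rate at most $\sigma^2/N$. Put $c_1=\gamma/(2+2\sigma^2)$ and $Y=e^{c_1N\Psi}$, and stop when $\Psi$ reaches $\eta/2$. The drift of $Y$ is at most $c_1NY(\mathcal D+\gamma/4)$. This is nonpositive when $\Psi\ge\eta/4$, and at most $c_1N\Lambda e^{c_1N\eta/4}$ otherwise. The probability of stopping by time $t_1$ is thus at most
$$\big(1+c_1N\Lambda(t_1-t_0)\big)e^{-c_1N\eta/4}.\qquad\blacksquare$$

The next lemma shows that an approximate subsolution, however tall, is reached in unit time up to a bounded error.

**Lemma 2.** *For $M\ge0$ and $\eta>0$ there is $A$ such that the following holds for every $J>0$. Let $y$ be time independent, with $y\le U(t_0)$ on $S$ and $\operatorname{Res}(y)\ge-M$ off $S$. Then, from any state at time $t_0$,*
$$\mathbb P\big(\langle(y-A-u(t_0+1))_+\rangle>\eta\big)\le e^{-N}.$$

*Proof.* Let $\Lambda$ be large and $A'=2(M_0+\Lambda)$. Put $z=y-A'-\zeta(t)-u$, where $\dot\zeta=-\zeta^2/2$ and $\zeta(t_0)>0$ is so large that $z(t_0)\le0$. Then $\zeta(t_0+1)\le2$, and $z\le0$ on $S$ at all times.

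Where $z_i>0$, write $x=y_i-u_i=z_i+A'+\zeta$. By (2), the drift of $z_i$ is at most
$$M+\zeta^2/2+M_0x-x^2+J\Delta z_i\le M-\Lambda z_i+J\Delta z_i .$$
Define $\Psi$ as in Lemma 1, with $\delta=\eta/4$. Since $z\psi'(z)\ge\psi(z)$, its drift is at most $M+\sigma^2/(2\delta)-\Lambda\Psi$. Therefore
$$\Psi(t_0+1)\le\frac{M+\sigma^2/(2\delta)}{\Lambda}+X,$$
where $X$ is a stochastic integral with quadratic variation at most $\sigma^2/(2\Lambda N)$. For large $\Lambda$, the exponential martingale inequality gives $\Psi(t_0+1)\le\eta/2$ with probability at least $1-e^{-N}$. Take $A=A'+2$. $\blacksquare$

### 2.3 Derivation of the Tower Law

Let $\operatorname{tow}(0)=1$ and $\operatorname{tow}(n+1)=e^{\operatorname{tow}(n)}$, with the convention $\operatorname{tow}(n)=-\infty$ for $n<0$. The median distance to a teacher is
$$R=\min\{n:\|S^{[n]}\|\ge1/2\}.$$

The mechanism is that a node at height $x$ lifts a neighbor only to a height of about $\log(Jx)$. Hubs can be lifted further, so the barrier must be raised around them as well.

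For large $\ell$, set $\ell_0=\ell$, $\ell_{j+1}=e^{\ell_j/5}$ and $D_j=\{i:k_i>\ell_j\}$. By induction, $\ell_j\ge20\operatorname{tow}(j)$ and $\ell_j\ge(2/q)^j\ell$. Since $\|D_j\|\le K/\ell_j$, (G1) gives
$$\sum_{j\ge1}\|D_j^{[j]}\|\le KK_1\sum_{j\ge1}e^{-q^j\ell_{j-1}/5}\le2KK_1e^{-q\ell/5}.\tag{4}$$

**Lemma 3.** *For $J,\delta>0$ there is an integer $C$ such that, whenever $R\ge C$, some $w\ge0$ satisfies*
$$w\ge\operatorname{tow}(R-C)\ \text{ on }S,\qquad\|\{w>0\}\|\le\delta,\qquad\langle(J\Delta w-G(w))_+\rangle\le\delta .$$

*Proof.* Give node $i$ the level
$$n_i=\max\Big\{R-C-\operatorname{dist}(i,S),\ \max_{j\ge1}\big(j-\operatorname{dist}(i,D_j)\big)\Big\},$$
ignoring empty sets $D_j$. Levels of neighbors differ by at most one. Put $w_i=\ell_{n_i}$ on $Z=\{n_i\ge0\}$ and $w_i=0$ elsewhere.

A node of level $j\ge0$ is not in $D_{j+1}$. For large $\ell$, it therefore satisfies
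$$J\Delta w_i\le J\ell_{j+1}^2=Je^{2\ell_j/5}\le G(w_i).$$
By (G1), the nodes outside $Z$ contribute at most $J\ell K\|Z\|^q$ to the required average. By (4),
$$\|Z\|\le\|S^{[R-C]}\|+2KK_1e^{-q\ell/5}.$$
First choose $\ell$ large. Then choose $C$ large, which makes $\|S^{[R-C]}\|$ as small as needed, by (G2) and $\|S^{[R-1]}\|<1/2$. $\blacksquare$

**Theorem 1 (tower law).** *Assume (A1) and (A2). There is $J_0$, and for each $J>0$ there are an integer $C$ and $c>0$, such that the following hold for every $S$, $v$ and $t$.*

*(a) If $J\ge J_0$ and $U(t)\le\operatorname{tow}(R-C)$, then $\mathbb P(T\le t)\le C(1+t)e^{-cN}$.*

*(b) If $U(t)\ge\operatorname{tow}(R+C)$, then $\mathbb P(T>t+1)\le e^{-N}$.*

*(c) If $\sigma>0$, then $\mathbb P(T>C/v+e^{CN})\le e^{-N}$.*

*Screening on bounded time intervals holds at every conformity:*

*(d) For all $J,t,\eta>0$ there is $C'$ with the following property. Let $u^0$ solve (1) with $v=0$ and the same noise. If $vt\le\operatorname{tow}(R-C')$, then $\|\{|u-u^0|>\eta\}\|\le\eta$ throughout $[0,t]$, almost surely.*

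*Proof.* (a) Take $w$ from Lemma 3 with $\delta=\min(\Gamma/2,1/4)$. By (2),
$$\operatorname{Res}(m_0+w)\le f:=-\Gamma+(J\Delta w-G(w))_+ .$$
Apply Lemma 1 with the plus sign, $M=\Gamma$, $\gamma=\Gamma/2$ and an admissible $\eta\le(\theta-m_0)/4$. These choices fix $J_0$. While $\langle(u-m_0-w)_+\rangle\le\eta$, the set $\{u\ge\theta\}$ has density at most $\delta+1/4\le1/2$.

(b) By (G2), some $n=R+O(1)$ has $\|S^{[n]}\|\ge0.9$. Set $\ell'_0=\ell$ and $\ell'_{j+1}=e^{2\ell'_j}$, so that $\ell'_j\ge\ell_j$. Call $i\in S^{[n]}$ *good* if it has a shortest path to $S$ on which every non-teacher $x$ has
$$k_x\le\ell'_{n-\operatorname{dist}(x,S)}.$$
Every other node of $S^{[n]}$ lies in $D_j^{[j]}$ for some $j\ge0$. By (4), good nodes have density at least $0.8$ when $\ell$ is large.

Put $y_i=\ell'_{n-\operatorname{dist}(i,S)}$ on good nodes and $y_i=0$ elsewhere. A good non-teacher has $k_i\le y_i$ and a neighbor with value $e^{2y_i}$. Hence, for large $\ell$,
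$$\operatorname{Res}(y)_i\ge g(y_i)+J(e^{2y_i}-y_i^2)\ge0 .$$
The residual is also nonnegative where $y_i=0$.

Since $4\ell'_{j+1}\le e^{4\ell'_j}$, we have $\ell'_n\le\operatorname{tow}(R+C)$ for a suitable $C$. Apply Lemma 2 with $M=0$ and $\eta=0.1$, having chosen $\ell\ge A+\theta+1$. Then $\|\{u(t+1)\ge\theta\}\|\ge0.7$ with probability at least $1-e^{-N}$.

(c) Keep this $\ell$, and wait until $U\ge\ell$. Add the constant drift $-g(\ell)$ to each regular node for one time unit. This does not affect (2), so Lemma 2 applies to $y\equiv\ell$ and gives rescue with probability at least $1/2$. By Girsanov's theorem and Cauchy–Schwarz, the original system is rescued in that time unit with probability at least $\frac14e^{-Ng(\ell)^2/\sigma^2}$, whatever its state. Repeat over successive time units.

(d) Ordinary comparison gives $u\ge u^0$. Take $w$ from Lemma 3 and put $z=u-u^0-w$. The noise cancels, and $z\le0$ both initially and on $S$. Where $z_i>0$, (2) and $g'\le a$ give
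$$\dot z_i\le az_i+J\Delta z_i+J\Delta w_i-G(w_i).$$
Since $\sum_{z_i>0}\Delta z_i\le0$, Gronwall's inequality gives $\langle z_+\rangle\le\delta te^{at}$. Choose $\delta$ small. $\blacksquare$

### 2.4 Saddle-Node Analysis with a Running Coupling

In our variables, the macroscopic equation of [1] is
$$\dot m=g(m)+\kappa_{\rm MF}(U-m),\qquad \kappa_{\rm MF}=J\langle k\rangle\omega,\qquad\omega=\frac{\sum_{i\in S}k_i}{N\langle k\rangle}.$$
For $U>\theta$, its equilibria in $[0,\theta]$ disappear in a saddle-node bifurcation when $\kappa_{\rm MF}$ equals
$$\kappa_c(U)=\max_{0\le m\le\theta}\frac{-g(m)}{U-m}.$$
This function is strictly decreasing and satisfies $\Gamma/U\le\kappa_c(U)\le\Gamma/(U-\theta)$. Solving $\kappa_{\rm MF}=\kappa_c(U(t))$ gives the tipping time $t_c$ of [1].

To find the true coupling, solve the discrete Poisson–Boltzmann problem
$$J\Delta\phi=e^\phi-1\ \text{ off }S,\qquad\phi=U\ \text{ on }S.\tag{5}$$
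It has a unique solution, the minimizer of a strictly convex energy. The maximum principle gives $0\le\phi\le U$. Let $\nu$ be the least median of $\phi$, and define
$$\boxed{\ \kappa(U)=\frac{e^\nu-1}{U-\nu}\ }$$
with $\kappa=\infty$ if $\nu=U$. Neither $g$ nor $\sigma$ appears in $\kappa$, and the network does not appear in $\kappa_c$.

For $0\le\ell\le U$, multiply (5) by $(\ell-\phi)_+$, which vanishes on $S$, and sum by parts. This gives
$$J\,\mathcal E(\phi\wedge\ell)\le\ell\,\langle e^{\phi\wedge\ell}-1\rangle.\tag{6}$$

**Theorem 2 (sharp tipping criterion).** *Assume (A1) and (A2). For each $\varepsilon\in(0,1)$ there are $J_1,C,c>0$ such that the following hold for all $J\ge J_1$, all $S$ and $v$, and all $t$ with $U=U(t)\ge\theta+\varepsilon$.*

*(a) If $\kappa(U)\le(1-\varepsilon)\kappa_c(U)$, then $\mathbb P(T\le t)\le C(1+t)e^{-cN}$.*

*(b) If $\kappa(U)\ge(1+\varepsilon)\kappa_c(U)$, then $\mathbb P(T>t+C)\le Ce^{-cN}$.*

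*Proof.* Otherwise there is a counterexample with $J_1=C=1/c=n$ for every $n$. It therefore suffices to take any sequence with $J\to\infty$ and prove the conclusion, with fixed constants, along a subsequence.

We may assume $U\to U_*$ and $\nu\to\nu_*$ in $[0,\infty]$. If $\nu_*<\infty$, then (G3) and (6), with $\ell=\min(U,\nu_*+1)$, show that $\phi\to\nu_*$ in density. If $\nu_*=\infty$, they show that $\|\{\phi\ge\ell-1\}\|\to1$ for every fixed $\ell$.

When $\nu_*<\infty$, put $F=e^{\nu_*}-1$. By (5), the static profile $m+\lambda(\phi-\nu_*)$ has residual $P_{m,\lambda}(\phi_i)$ off $S$, where
$$P_{m,\lambda}(x)=g\big(m+\lambda(x-\nu_*)\big)+\lambda(e^x-1),\qquad P_{m,\lambda}(\nu_*)=g(m)+\lambda F.$$
On $[0,\infty)$, this function is bounded above if $\lambda>1$ and bounded below if $0<\lambda<1$.

If also $\nu_*<U_*$, put $\lambda_*(m)=(U_*-m)/(U_*-\nu_*)$, read as $1$ when $U_*=\infty$. Then
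$$\kappa(U)(U-m)\to\lambda_*(m)F .$$
Finally, $\varepsilon\kappa_c(U)(U-m)\ge\gamma_0:=\varepsilon^2\Gamma/(\theta+\varepsilon)$ for all $m\in[0,\theta]$.

(a) Here $\kappa(U)U$ is bounded, so $\nu_*<\infty$ and $\nu_*<U_*$. At a maximizer in the definition of $\kappa_c$, we have $g(m)+\kappa(U)(U-m)\le-\gamma_0$. Passing to a limit gives fixed $m\in(0,\theta)$ and $\lambda>\lambda_*(m)$ with $g(m)+\lambda F<0$.

Put $w=m+\lambda(\phi-\nu_*)$. Eventually $w\ge U$ on $S$. The function $f=\max(P_{m,\lambda}(\phi),-\Gamma)$ is uniformly bounded, because either $U$ is bounded or $\lambda>1$. Hence
$$\langle f\rangle\to g(m)+\lambda F<0 .$$
Moreover, $w$ is bounded below and tends to $m>0$ in density, so $\langle(u(0)-w)_+\rangle\to0$. Apply Lemma 1 with the plus sign and $\eta\le(\theta-m)/4$. With the stated probability, $\|\{u\ge\theta\}\|\le1/4+o(1)$ throughout $[0,t]$.

(b) If $\nu_*=\infty$, apply Lemma 2 with $\eta=1/4$ to $y=\phi/2$. Its residual $g(\phi/2)+(e^\phi-1)/2$ is bounded below, and $y\ge A+\theta+1$ on a set of density $1-o(1)$. This gives rescue by time $t+1$.

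Now let $\nu_*<\infty$. The hypothesis gives $g(m)+\kappa(U)(U-m)\ge\gamma_0$ on $[0,\theta]$. We define $\lambda(m)$ in two cases.

- If $\nu_*<U_*$, put $\lambda(m)=(1-\varepsilon')\lambda_*(m)$ with $\varepsilon'>0$ small.
- If $\nu_*=U_*$, then $F>0$, and we let $\lambda(m)$ be a large constant.

In both cases there are $\gamma>0$ and $\theta'\in(\theta,U_*)$ with
$$g(m)+\lambda(m)F\ge3\gamma\qquad\text{for all }m\le\theta'.$$
For $m<0$, this uses that $g>0$ there and that $\lambda$ is nonincreasing.

Put $w^m=m+\lambda(m)(\phi-\nu_*)$. Uniformly for $m$ in a compact subset of $(-\infty,\theta']$, we eventually have $w^m\le U$ on $S$, and the residual of $w^m$ is bounded below. Note that either $\lambda$ is constant or $\phi$ is uniformly bounded.

Let $\eta=\min\{\gamma/(4M_0),(\theta'-\theta)/4\}$. Apply Lemma 2 to $w^0$ with tolerance $\eta/8$, obtaining a constant $A$. Since $\langle|w^{-A}-(w^0-A)|\rangle\to0$, with probability at least $1-e^{-N}$ we have
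$$\langle(w^{-A}-u(t+1))_+\rangle\le\eta/4 .$$

From time $t+1$, raise $m$ from $-A$ to $\theta'$ at speed $\gamma$. Off $S$, the moving profile has residual
$$Q=P_{m,\lambda(m)}(\phi)-\gamma\big(1+\lambda'(m)(\phi-\nu_*)\big).$$
The function $f=-\min(Q,2\gamma)$ is bounded and tends to $-2\gamma$ in density, uniformly in $m$. So Lemma 1 applies with the minus sign and $M=2\gamma$. At the final time, $\langle(w^{\theta'}-u)_+\rangle\le\eta$, and hence $\|\{u<\theta\}\|\le1/4+o(1)$. $\blacksquare$

### 2.5 Optimization under the Intervention Budget

Fix $d\ge3$, and consider a sequence of $d$-regular networks with a uniform spectral gap:
$$\mathcal E(w)\ge\lambda_0\operatorname{Var}(w)\quad\text{for all }w.\tag{7}$$
Conditions (A1) and (A2) then hold, and $\omega=\|S\|$. Set $v=B/\omega$ and assume
$$J\to\infty,\qquad JB\to0,\qquad\log(1/B)=o(N).\tag{8}$$
The second condition makes the driving slow, as a saddle-node calculation requires. The third excludes noise-driven escape.

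We also fix $U_0<m_0$. This is the condition $H_A(0)>m_R^*$, at $\omega=0$, under which [1] recommends concentrating the budget.

Call the teachers *scattered* if, for each fixed $j$, all but $o(|S|)$ of them have a radius-$j$ ball that is a tree containing no other teacher. Uniformly chosen teachers on a random regular graph have this property in probability when $\omega\to0$. Define
$$T_*=\frac{d-1}{d-2}\cdot\frac{\Gamma}{JdB},\qquad\omega_*=\frac{\Gamma}{d(d-2)\,J\log J},\qquad c_d=\frac{d(d-2)}{d-1}.$$
Write $\exp_n$ for the $n$-fold exponential, with $\exp_0(x)=x$.

**Theorem 3 (optimal intervention).** *On $d$-regular networks with $d\geq3$, assume (7), (8) and $U_0<m_0$.*

*(a) For every placement, $\mathbb P(T\le\tau T_*)\to0$ whenever $\tau<1+c_d(m_0-U_0)\Gamma^{-1}\liminf J\omega$.*

*(b) For scattered teachers with $J\omega\to0$ and $\liminf\omega/\omega_*>1$, we have $T/T_*\to1$ in probability.*

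*(c) If $\limsup\omega/\omega_*<1$, there is $c>0$ such that $\mathbb P(T\le J^cT_*)\to0$ for every placement.*

*(d) Suppose the teachers are scattered and $\omega_*/\omega\to s(d-1)^{n-1}$, with an integer $n\ge1$ and $1<s<d-1$. If $N\ge\exp_n(J)$, then, with $o(1)$ understood in probability,*
$$T/T_*=\exp_{n-1}\big(J^{\,s-1+o(1)}\big).$$

*Proof.* Put $b=d-1$ and $L=\log J$. Define
$$U^{(0)}=U,\qquad U^{(j+1)}=\log(JU^{(j)}),\qquad F_n(U)=Jc_d\,\omega\,b^nU^{(n)}.$$
For a decreasing function $\chi_j$ of the distance $j$ to $S$, every node at distance $j\ge1$ satisfies
$$\Delta\chi\ge\chi_{j-1}+b\chi_{j+1}-d\chi_j.\tag{9}$$

**Step 1: trapping.** *Fix $n\ge1$. If $U=U(t)\ge2L$ and $\limsup F_n(U)<\Gamma$, then eventually $\mathbb P(T\le t)\le C(1+t)e^{-cN}$. The same conclusion holds, for any $U=U(t)$, if $\limsup Jc_d\omega(U-m_0)_+<\Gamma$.*

For the first assertion, let $\chi_j=U^{(j)}$ for $j\le n$ and $\chi_j=\chi_nb^{n-j}$ for $j>n$. For the second, take $n=0$ and $\chi_j=(U-m_0)_+b^{-j}$. Put $w=m_0+(1+\delta)\chi$, with $\delta>0$ small.

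At distance $1\le j\le n$ we have $J\Delta\chi\le de^{\chi_j}$ and $\chi_j\ge L$. So $\operatorname{Res}(w)\le-\Gamma$ there for large $J$.

Outside $S^{[n]}$, (9) gives $\Delta\chi\ge0$. At most $|S|db^n$ edges leave $S^{[n]}$, so
$$\frac JN\sum_{i\notin S^{[n]}}\Delta\chi_i\le Jc_d\,\omega\,b^n\chi_n .$$
For $0<\xi\le1$, the set $\{\chi\ge\xi\}$ has density at most $3\omega b^n\chi_n/\xi$, which tends to zero.

Take $f=-\Gamma$ on $S^{[n]}$ and $f=\max(g(w),-\Gamma)+(1+\delta)J\Delta\chi$ elsewhere. Since $g$ is bounded above on $[0,\infty)$ and $w\to m_0$ in density, we get $\limsup\langle f\rangle<0$. Lemma 1 gives the claim, as in Theorem 2(a).

**Step 2: rescue.** *Let the teachers be scattered, fix $n\ge0$, and let $U=U(t)\to\infty$. Suppose that $F_n(U)\to F\in(\Gamma,\infty)$ and $\limsup U^{(n)}/L<b$. If $n\ge1$, suppose also that $\liminf U^{(n)}/L>1$. Then $\mathbb P(T>t+C)\to0$ for some $C$.*

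Fix a small $\delta>0$ and put $b_1=(1+\delta)b$. Define
$$y_j=(1-\delta)U^{(j)}\quad(j\le n),\qquad y_j=y_nb_1^{\,n-j}\quad(j>n),\qquad\ell=y_{n+1}.$$
Then $\ell\to\infty$ and $\ell\le(1-\delta)L$.

For $1\le j\le n$, the number $U^{(j-1)}$ exceeds a fixed positive power of $J$, so $U^{(j)}=o(U^{(j-1)})$. By (9), $J\Delta y\ge\frac12e^{U^{(j)}}\ge e^{y_j}$. For $j>n$, (9) gives
$$J\Delta y\ge J\,\frac{(b_1-b)(b_1-1)}{b_1}\,y_j\ge J^{1-\delta}y_j\ge e^{y_j}-1 .$$
Thus $y$ is a subsolution of (5), and $\phi\ge\ell$ on $S^{[n+1]}$.

Suppose that $\nu\to\nu_*<\infty$ along a subsequence. Let $\tilde\phi=\phi\wedge\ell$ and $V=\langle(\tilde\phi-\nu)^2\rangle$. A median lies within one standard deviation of the mean. Hence (7), (6) and Taylor's theorem give
$$\tfrac12\lambda_0JV\le J\mathcal E(\tilde\phi)\le\ell\big(e^\nu-1+e^\nu\sqrt V+J^{1-\delta}V\big).$$
It follows that
$$V=O(\ell/J),\qquad J\mathcal E(\tilde\phi)\le\ell\,\big(e^{\nu_*}-1+o(1)\big).\tag{10}$$

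Fix $j_0>n+1$. All but $o(|S|)$ teachers are centers of disjoint trees of depth $j_0$. Let $a_j$ be the average of $\ell-\tilde\phi$ over the depth-$j$ nodes of these trees, so that $a_{n+1}=0$. We have
$$Jc_d\,\omega\,b^{n+1}\ell\to F\,\frac{1-\delta}{1+\delta}.$$
Together with (10), this gives $|a_{j_0}-(\ell-\nu)|\le C\ell\,b^{-j_0/2}$, with $C$ independent of $j_0$. By Cauchy–Schwarz,
$$\mathcal E(\tilde\phi)\ge(1-o(1))\sum_{j=n+1}^{j_0-1}\omega db^j(a_{j+1}-a_j)^2\ge(1-o(1))\,c_d\,\omega\,b^{n+1}a_{j_0}^2 .$$
Compare this with (10), and then let $j_0\to\infty$ and $\delta\to0$. We obtain $e^{\nu_*}-1\ge F$.

Hence $\liminf(e^\nu-1)\ge F>\Gamma$. Since $\kappa(U)\ge(e^\nu-1)/U$ and $\kappa_c(U)\le\Gamma/(U-\theta)$, Theorem 2(b) applies.

**Step 3: the four assertions.** By (8), $T_*\to\infty$ and $\log(JT_*)=o(N)$. Put $x=\omega_*/\omega$. Then
$$vT_*=\frac{\Gamma}{Jc_d\omega}=bLx,\qquad F_n(U)=\Gamma\,\frac{b^{n-1}U^{(n)}}{xL}.$$

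(a) At $t=\tau T_*$,
$$Jc_d\omega(U-m_0)_+=\big(\tau\Gamma-Jc_d\omega(m_0-U_0)\big)_+ .$$
Its upper limit is below $\Gamma$, so Step 1 applies.

(b) Take $t=\tau T_*$ with $\tau>1$ close to 1. Then $U\to\infty$, $\limsup U/L<b$ and $F_0(U)\to\tau\Gamma$. Apply Step 2 with $n=0$, and combine with (a).

(c) At $t=J^cT_*$ we have $U^{(1)}=(1+c+o(1))L+\log x$. Thus $\limsup F_1(U)<\Gamma$ for small $c$, and Step 1 applies.

(d) For small $\xi>0$, define $t_\pm$ by $U(t_\pm)^{(n)}=(s\pm\xi)L$. Then $F_n(U(t_\pm))\to\Gamma(s\pm\xi)/s$. Undoing the logarithms and using $vT_*\asymp L$ gives
$$t_\pm/T_*=\exp_{n-1}\big(J^{s-1\pm\xi+o(1)}\big).$$
In particular, $\log t_-=o(N)$. Steps 1 and 2 give $t_-<T\le t_++C$ with probability tending to one. Let $\xi\to0$. $\blacksquare$

## 3 Results

We now compare the theorems with the predictions of [1]. Under a fixed budget, the mean-field tipping time tends to the finite value $\Gamma/(J\langle k\rangle B)$ as $\omega\to0$. At strong conformity the true time diverges, wherever the teachers are placed.

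**Corollary 1.** *Assume (A1) and (A2), and fix $J\ge J_0$. There are $\rho_0,C,c>0$ such that, if $\rho=\|S\|\le\rho_0$ and $\omega v\le B$, then with probability at least $1-Ce^{-cN}$,*
$$T\ge\min\Big\{e^{cN},\ \frac1B\operatorname{tow}\big(\lfloor c\log\log(1/\rho)\rfloor\big)\Big\}.$$

*Proof.* By (G1), $1/2\le K_1\rho^{q^R}$, so $\log(1/\rho)\le q^{-R}\log(2K_1)$. Also $\omega\ge\rho/K$. Let $C_1$ be the constant of Theorem 1. For large $R$, the teachers reach the level $\operatorname{tow}(R-C_1)$ no earlier than time
$$\frac{\rho\,(\operatorname{tow}(R-C_1)-\theta)}{KB}\ge\frac{\operatorname{tow}(R-C_1-1)}{B}.$$
Apply Theorem 1(a) and decrease $c$. $\blacksquare$

Making a majority of the nodes teachers gives $T\le\theta/B$. For fixed $J\geq J_0$ and $B$, an optimal intervention on a large network must therefore recruit a fraction of the population that is bounded away from zero. The corollary also shows that $N^{1-\varepsilon}$ hubs need time at least $e^{cN}$ for large $N$, even at velocity $v=\exp(\exp N)$.

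The closed formula of [1] does survive at bounded teacher levels, once its coupling is corrected. Define the capacity
$$\operatorname{cap}(S)=\min\{\mathcal E(\chi):\ \chi=0\text{ on }S,\ \langle\chi\rangle=1\}.$$
Its role here parallels the capacity term in the homogenization of perforated domains [18].

**Corollary 2.** *Assume (A1) and (7), with no regularity assumption. Let $J\to\infty$ and $J\operatorname{cap}(S)\to\kappa_0$, where $\kappa_0=\kappa_c(U_c)$ for some $U_c>\theta$. If $v\to0$ and $\log(1/v)=o(N)$, then $vT\to U_c-U_0$ in probability.*

*Proof.* The minimizer $\chi$ satisfies $-\Delta\chi=\operatorname{cap}(S)$ off $S$. By (7), $\langle(\chi-1)^2\rangle\to0$. For fixed $U$, testing (5) against $\chi$ gives
$$J\operatorname{cap}(S)\,\langle U-\phi\rangle=\langle\chi(e^\phi-1)\rangle .$$
Since $\phi$ is bounded and concentrates at its median, every limit point of $\nu$ satisfies $\kappa_0(U-\nu_*)=e^{\nu_*}-1$. Thus $\kappa(U)\to\kappa_0$. Apply Theorem 2 on either side of $U_c$. $\blacksquare$

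In this regime, the tipping time is that of [1] with $\langle k\rangle\omega$ replaced by $\operatorname{cap}(S)$. Tipping times of different networks collapse onto one curve when they are plotted against capacity.

In the setting of Theorem 3, no design attains the mean-field optimum $\Gamma/(JdB)$. The best achievable time is larger by the factor $(d-1)/(d-2)$, which is 2 on cubic networks. Scattered teachers achieve it when $(1+\varepsilon)\omega_*\le\omega\ll1/J$. Below $\omega_*$, the loss is at first a power of $J$. Each further division of $\omega$ by $d-1$ adds one exponential to it.

## 4 Conclusion

We analyzed the driven Langevin model of [1] directly on sparse expanding networks. At strong conformity, the saddle-node picture is correct, but the coupling depends on the teachers' level. Each layer of users passes on only the logarithm of a strong signal. The rescue time is therefore governed by distance to the teachers, and speed can replace coverage only down to a threshold. On regular spectral expanders with slow driving, that threshold is asymptotically $\Gamma/(d(d-2)J\log J)$.

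The long-time lower bounds require strong conformity and expansion, and we have not optimized their constants. They do not cover lattices or intermediate $J$, where traveling fronts may carry a rescue. On heterogeneous networks at large $J$, Theorem 2 reduces the evaluation of any given placement to the convex problem (5). Finding the best placement there remains open.
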